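# Universal edge of the interacting electron gas in a two-dimensional harmonic trap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact ground states of $N$ fermions in an isotropic two-dimensional harmonic trap, with a Coulomb repulsion $g/r$ of any fixed strength $g>0$. For large $N$ the repulsion, rather than the Pauli principle, sets the size and shape of the cloud. We prove that the particles near the edge nevertheless converge to the determinantal edge process of free fermions, with one independent copy for each spin state. The interaction changes the edge exponent: the width of the edge is an explicit constant times $N^{-1/18}$, instead of $N^{-1/12}$. The edge is located at the Thomas–Fermi radius, with an error smaller than this width. In the bulk we obtain the free Fermi kernel. The proof uses a local law for the density and the electrostatic potential which holds up to the edge.

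---

Confined Fermi gases are realized with cold atoms, and with electrons in semiconductor quantum dots [1]. At zero temperature such a gas has an edge, where the local density approximation fails. Without interactions this edge is well understood. In one dimension it is described by the Airy kernel of random matrix theory [2]. Kohn and Mattsson computed the edge density in three dimensions [3]. Dean, Le Doussal, Majumdar and Schehr found all edge correlations in every dimension [4], and Deleporte and Lambert proved their universality for smooth traps [5]. In the plane, with $z_1$ the outward coordinate, the limit is the determinantal process with kernel
$$
\mathcal K_{\rm edge}(z,z')=\int\frac{d^2p}{(2\pi)^2}\,e^{ip\cdot(z-z')}\int_{2^{2/3}p^2+2^{-1/3}(z_1+z_1')}^{\infty}\mathrm{Ai}(s)\,ds. \tag{1}
$$
This is the kernel of the projection $\mathbf 1(-\Delta+z_1<0)$. In a fixed harmonic trap the free cloud has radius of order $N^{1/4}$, and its edge has width of order $N^{-1/12}$.

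Electrons, however, interact. For rapidly decaying interactions in one dimension, Stéphan argued, with numerical support, that the edge remains free because it is dilute [6]. This argument does not cover Coulomb forces, whose relative strength grows as the density falls. For trapped Coulomb fermions the energy has been computed perturbatively [7] and semiclassically [8]. Thomas–Fermi (TF) theory is known to give the leading energy and the macroscopic density of quantum dots [9] and of general mean-field systems [10]. For atoms it also describes the outer electrons, as was proved in Hartree–Fock theory [11] and recently announced for the full Hamiltonian [12]. These results do not describe correlations on the scale of the edge.

In this Letter we determine the edge for the standard model of a quantum dot,
$$
H=\sum_{j=1}^N\Big(-\tfrac12\Delta_j+\tfrac12|X_j|^2\Big)+\sum_{i<j}\frac{g}{|X_i-X_j|}\qquad\text{on }\ \textstyle\bigwedge^N L^2(\mathbb R^2;\mathbb C^q). \tag{2}
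$$
The coupling $g>0$ and the number $q$ of spin states are fixed. With $\kappa=gq$, the screening length $1/\kappa$ stays of order one while the cloud grows, so this is not a mean-field limit.

The results are expressed through the solution of the TF equation
$$
\rho_{\rm TF}=\frac q{2\pi}u_+,\qquad u=\mu-\tfrac12|x|^2-g\,\rho_{\rm TF}*|x|^{-1},\qquad\int\rho_{\rm TF}=N. \tag{3}
$$
The function $u$ is radial and changes sign at a radius $R$. We set $w_N=(2|u'(R)|)^{-1/3}$ and show that
$$
R\sim\Big(\frac{3\pi gN}{4}\Big)^{1/3},\qquad w_N=\Big(\frac{8}{qR}\frac{dN}{dR}\Big)^{-1/6}\sim\Big(\frac{\pi gq}{32}\Big)^{1/6}\Big(\frac{3\pi gN}{4}\Big)^{-1/18}. \tag{4}
$$

**Theorem 1.** *Fix $g>0$ and $q\ge1$. For each $N$ let $\Psi$ be any normalized ground state of (2), and sample the particles from $|\Psi|^2$. The point $x_0$ below may depend on $N$.*

*(a) Let $|x_0|=R$, and use the coordinates $z=(x-x_0)/w_N$, with $z_1$ along the outward normal. On every bounded set, the law of the configuration converges in total variation to that of $q$ independent determinantal processes with kernel (1), one for each spin. The rescaled mean density converges in $L^1_{\rm loc}$ to*
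$$
q\,\mathcal K_{\rm edge}(z,z)=\frac{q}{2^{8/3}\pi}\int_0^\infty s\,\mathrm{Ai}(s+2^{2/3}z_1)\,ds.
$$

*(b) For every $\varepsilon>0$, the probability that some particle lies beyond the radius $R+N^\varepsilon w_N$ decays faster than any power of $N$.*

*(c) For $|x_0|\le R-1$ and $z=\sqrt{2u(x_0)}\,(x-x_0)$, the convergence in (a) holds with the kernel $J_1(|z-z'|)/(2\pi|z-z'|)$.*

We know of no earlier derivation, even a heuristic one, of the exponent $1/18$. We now outline the argument. The proofs are in the Supplementary Material.

*Global density.* If the kinetic energy is dropped, the density in (3) becomes that of a classical charged disk, with $u_+$ replaced by
$$
u_0=\frac4{\pi\kappa}(R^2-|x|^2)_+^{1/2}. \tag{5}
$$
The trap is then perfectly screened. Screening fails within a distance $1/\kappa$ of the boundary, where $u_0$ is of order $R^{1/2}$. The force at the edge is therefore of order $R^{1/2}$, although the bare force is $R$. This explains the exponent in (4). The prefactor follows from an exact identity, which at $g=0$ gives the width found in [4].

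*Local equilibrium.* The energy scale of the edge is $w_N^{-2}\asymp R^{1/3}$. This is smaller even than the bulk exchange energy per particle, which is of order $R^{1/2}$. We therefore work locally, with the fact that moving one particle from one small cell to another cannot lower the energy. It forces any two cells to have nearly the same chemical potential, in all but a negligible set of configurations.

*Screening.* The maximum principle for $|\nabla|=\sqrt{-\Delta}$ turns this equilibrium into a bound on the electrostatic potential. That bound sharpens the equilibrium, and the argument can be iterated. To state the outcome, put
$$
D=\big||x|-R\big|,\qquad \bar D=\min(R,1+D),\qquad k(x)=(R\bar D)^{1/4},\qquad\sigma=\sum_j\delta_{X_j}-\rho_{\rm TF}.
$$
Inside the cloud $k$ is the scale of the Fermi momentum. Let $v_r$ be the potential $g\,\sigma*|x|^{-1}$, smoothed on the scale $r$. We write $A\prec B$ if, for all $\varepsilon,C>0$ and large $N$, one has $A\le N^\varepsilon B$ with probability at least $1-N^{-C}$.

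**Theorem 2.** *Under the assumptions of Theorem 1, for $\phi\in C_c^\infty(\mathbb R^2)$, uniformly in $x,y\in\mathbb R^2$ and $1/k(x)\le r\le1$,*
$$
\Big|\int\phi\Big(\frac{\cdot-x}{r}\Big)d\sigma\Big|\prec k(x)\,(r+R^{1/8}r^2),\qquad |v_{\ell_2}(x)-v_{\ell_2}(y)|\prec\frac{k(x)+k(y)}{\ell_2}, \tag{6}
$$
*where $\ell_2=R^{-3/40}$.*

*Edge kernel.* Along the edge, (6) controls the potential to within $R^{13/40}$, which is smaller than $w_N^{-2}$. A particle there sees the linear potential of TF theory. Its positive modes are empty and its negative modes are full, and Wick's rule gives (1).

*Bulk kernel.* The same argument applies with a constant potential in place of the linear one.

*Conclusion.* For the model (2), the Coulomb interaction changes the position and the width of the edge but preserves its scaled statistics. The result is asymptotic, and gives no useful error bound for small dots. We do not treat other traps or positive temperature, and we do not identify the limit law of the outermost particle.

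Several ingredients are adapted from earlier work. Local variations of a ground state are standard in quantum statistical mechanics [13]. Our anticommutator bound is a version of the spectral moment sum rules [14], and related bounds are used for the correlation energy in [15]. Maximum principles and iteration in TF theory go back to [16, 11]. The notation $\prec$ and the self-improving local law follow work on random matrices [17] and classical Coulomb gases [18].

---

# Supplementary Material

Constants may depend on $g$ and $q$. *Negligible* means $O(N^{-C})$ for every $C$, and *with overwhelming probability* (w.o.p.) means outside an event of negligible probability. We also use $\prec$ for deterministic quantities. All parameters have polynomial size in $N$. Estimates for fixed parameters therefore hold simultaneously, by a union bound over a fine net.

A *bump at scale $r$* is a function $\phi((\cdot-x)/r)$, with $\phi$ in a bounded subset of $C_c^\infty$. Fix a radial $\chi\in C_c^\infty(B(0,1))$ with $\chi(0)>0$ and $\int\chi^2=1$. Put $\chi_{x,r}=\chi((\cdot-x)/r)$ and
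$$
[f]_r(x)=\frac1{r^2}\int\chi_{x,r}^2f,\qquad n_r(x)=\frac{2\pi}{qr^2}\sum_j\chi_{x,r}(X_j)^2,\qquad v_r=g\,[\sigma*|x|^{-1}]_r .
$$
Then
$$
|\nabla|v_r=\kappa\,(n_r-[u_+]_r). \tag{S1}
$$
We use the two scales $\ell_1=R^{-1/8}$ and $\ell_2=R^{-3/40}$. We write $h=-\frac12\Delta-u$ and $\mathcal V=\kappa|\nabla|^{-1}$, so that $g\rho_{\rm TF}*|x|^{-1}=\mathcal Vu_+$.

## I. Derivation of the Thomas–Fermi profile and of Eq. (4)

We need two formulas from electrostatics [19]. First, $\mathcal Vu_0=R^2-\frac12|x|^2$ on the disk $B_R$. Second, the function $\arcsin\min(1,R/|x|)$ equals $|\nabla|^{-1}\big(\mathbf 1_{B_R}(R^2-|x|^2)^{-1/2}\big)$.

**Lemma 1.** *For $0<s<\frac12$ and large $R$ there is a smooth $\Theta\asymp\bar D^s$ such that $|\nabla|\Theta\ge-C$ everywhere and $|\nabla|\Theta>0$ for $|x|\ge R-2$. At infinity, $\Theta=\Theta(\infty)-(\alpha+o(1))/|x|$ with $\alpha\ge cR^{1+s}$.*

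*Proof.* Let $R'=R-4$ and $\beta=\arccos\min(1,R'/|x|)$, so that $|\nabla|\beta=0$ outside $B_{R'}$. Apply the tangent inequality for the concave function $t^{2s}$ inside the singular integral defining $|\nabla|$. For $|x|>R'$ this gives
$$
|\nabla|\beta^{2s}(x)\ge c(1-2s)\beta(x)^{2s}I(x),\qquad I(x)=\int_{B_{R'}}|x-y|^{-3}dy .
$$
Let $\Theta_1$ and $\Theta_2$ be mollifications, at radius one, of $R^s\beta^{2s}$ and $(R'-|x|)_+^s$. These two functions are uniformly $s$-Hölder, so $|\nabla|\Theta_1$ and $|\nabla|\Theta_2$ are bounded. For $|x|\ge R-2$ we have $|\nabla|\Theta_1\ge c\bar D^sI$ and $|\nabla|\Theta_2\ge-C\bar D^sI$. Take $\Theta=A(1+\Theta_1)+\Theta_2$ with $A$ a large constant. ∎

**Lemma 2.** *The solution $u$ of (3) is radial and nonincreasing, and (4) holds. For large $N$,*
$$
u_+\prec k^2,\qquad u\ge ck^2\ \text{ for }|x|\le R-1,\qquad u\le-cR^{1/2}D\ \text{ for }|x|\ge R+\tfrac14, \tag{S2}
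$$
$$
|\nabla u|\prec R^{1/2}+u_-,\qquad|\nabla u(x)-\nabla u(y)|\prec R^{1/2}|x-y|\ \text{ for }N^{-1}\le|x-y|\le1. \tag{S3}
$$
*For $|x|\le R+1$ there is a polynomial $P_x$ of degree at most two such that, on $B(x,2\ell_2)$,*
$$
|\nabla P_x|+|\nabla^2P_x|\prec R^{1/2},\qquad|u-P_x|\prec\frac{R^{1/4}}{\ell_2}\big(1+(\ell_2+D)^{-1/2}\big). \tag{S4}
$$

*Proof. Construction.* Given $R$, let $\psi\in L^2(B_R)$ solve $\psi+\mathcal V\psi=x_1$ on $B_R$, where $x=(x_1,x_2)$. The function $\psi_0=-\partial_1u_0$ satisfies $\mathcal V\psi_0=x_1$ there. Hence
$$
\mathcal V(\psi_0-\psi)=G\psi_0,\qquad G=\kappa(|\nabla|+\kappa\mathbf 1_{B_R})^{-1},
$$
and this function equals $\psi$ on $B_R$. By the maximum principle, $G$ has a positive kernel bounded by that of $\mathcal V$, and $G\mathbf 1_{B_R}\le1$. It also preserves the class of functions that are odd in $x_1$ and nonnegative for $x_1>0$. By rotation symmetry, $\psi=p(|x|)x_1/|x|$ with $p\ge0$.

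Set $u_+=\int_{|x|}^Rp$ on $B_R$. Then $u_++\mathcal Vu_++\frac12|x|^2$ equals a constant $\mu$ on $B_R$. The function $u=\mu-\frac12|x|^2-\mathcal Vu_+$ satisfies
$$
-\partial_1u=x_1-\mathcal V\psi=x_1-\mathcal V\psi_0+G\psi_0 .
$$
Outside $B_R$ the maximum principle gives $\mathcal V\psi_0\le\frac{2R}\pi\arcsin(R/|x|)$. Therefore $-u'\ge\frac{2R}{\pi}\arccos(R/|x|)$ there. So $u$ is negative outside $B_R$, and the last bound in (S2) holds. We have solved (3) with
$$
N=\frac q{2\pi}M(R),\qquad M(R)=\int u_+=\langle x_1,\psi\rangle .
$$
The solution is unique because the TF energy is strictly convex.

*Width.* If $\tilde\psi$ corresponds to a radius $\tilde R>R$, the symmetry of $\mathcal V$ gives
$$
M(\tilde R)-M(R)=\int_{B_{\tilde R}\setminus B_R}\tilde\psi\,(x_1-\mathcal V\psi).
$$
Thus $M'(R)=\pi R\,u'(R)^2$, which is the identity in (4). By scaling,
$$
M(R)=R^4\int\frac{d\varsigma(t)}{1+\kappa Rt},
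$$
where $\varsigma$ is the spectral measure of $x_1$ for $|\nabla|^{-1}$ on the unit disk. The explicit $\psi_0$ gives $\int t^{-1}d\varsigma=8/3$. Dominated convergence yields $M\sim8R^3/(3\kappa)$ and $M'\sim8R^2/\kappa$. This proves (4).

*Size.* We have $|\psi_0|\le CR^{1/2}D^{-1/2}$. Using $G\mathbf 1_{B_R}\le1$ for the part $D\ge1$ and $G\le\mathcal V$ for the rest, we get $|\psi|\le CR^{1/2}\log R$.

For a lower bound, take a nonnegative bump of radius $\frac14$ around $(t,0)$, with $1\le t\le R-\frac12$, and subtract its mirror image. In the right half-plane, $|\nabla|$ of this function is bounded on its support and nonpositive elsewhere. Comparison gives $p(t)\ge ct(R\bar D)^{-1/2}$, and integration gives $u\ge ck^2$.

Next, on $B_R$ we have $u=Gu_0+(\mu-R^2)Gu_1$, where $u_1\ge0$ solves $\mathcal Vu_1=1$ on $B_R$. Since $u(R)=0$, we must have $\mu\le R^2$. By Lemma 1, $CR^{1-s}(\Theta+C)$ is a supersolution for the equation of $Gu_0$. Taking $s$ close to $\frac12$ gives $u_+\prec k^2$.

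*Regularity.* For $|x-y|\le1$,
$$
|\mathcal V\psi(x)-\mathcal V\psi(y)|\le C\|\psi\|_\infty|x-y|\log(R/|x-y|).
$$
This gives the second bound in (S3), and the first one for $|x|\le R+1$. For $|x|>R+1$ the first bound follows from Taylor's formula, since $u\le0$ on $B(x,1)$.

If $D\le8\ell_2$, let $P_x$ be the linear Taylor polynomial of $u$. Otherwise take the quadratic one. In that case the local Hölder estimate for the Riesz transform $\nabla\mathcal V\psi$ gives $|\nabla^2u|\prec R^{1/2}$ and $[\nabla^2u]_{C^{1/2}}\prec R^{1/2}(1+D^{-1/2})$ near $x$. In both cases (S4) follows from $R^{1/2}\ell_2^{5/2}\le R^{1/4}/\ell_2$. ∎

## II. Counting the modes of a cell

A *cell* is a disk $B=B(x,2r)$, with $r\le1$, together with a function $Q$ of one of two kinds:

- $Q$ is constant;
- $r=\ell_2$, and $Q$ is $P_x$ plus a constant.

Let $h_Q=-\frac12\Delta-Q$ on $L^2(\mathbb R^2;\mathbb C^q)$. As in [4], we count its modes with the short-time propagator.

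**Lemma 3.** *Uniformly in $\lambda\in\mathbb R$, and for any bump in place of $\chi_{x,r}$,*
$$
\operatorname{Tr}\chi_{x,r}\mathbf 1(h_Q<\lambda)\chi_{x,r}=\frac q{2\pi}\int\chi_{x,r}^2(Q+\lambda)_++O_\prec(R^{1/4}r).
$$

*Proof.* For constant $Q$ there is no error. Otherwise let $A_1=\sup_B|\nabla Q|$, $A_2=\|\nabla^2Q\|$ and $\tau=rR^{-1/4}$. For $|t|\le\tau$, Mehler's formula gives, for each spin,
$$
e^{-ith_Q}(y,y)=\frac{1+O(A_2t^2)}{2\pi it}\exp\Big(itQ-\frac{it^3}{24}\nabla Q\cdot T_t\nabla Q\Big).
$$
Here $T_t=1+O(A_2t^2)$ is a real matrix independent of $y$. The classical expression is $e^{itQ}/(2\pi it)$. Let $\mathcal D(t)$ be the difference of the two, integrated against $\chi_{x,r}^2$.

The trace is monotone in $\lambda$, and the classical term is $Cr^2$-Lipschitz. Esseen's smoothing inequality therefore bounds their difference by
$$
Cr^2/\tau+C\int_{-\tau}^{\tau}|\mathcal D(t)|\,|t|^{-1}dt .
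$$
We always have $|\mathcal D|\le Cr^2(A_2|t|+A_1^2t^2)$. If $A_1\le8A_2r$, the integral is thus $\prec R^{1/4}r^3+R^{1/2}r^6$.

If $A_1>8A_2r$, both phases have gradient of order $|t|A_1$ on $B$. One integration by parts gives $|\mathcal D|\le Cr/(A_1t^2)$, and the integral is at most $C(r^2A_2\tau+r^{3/2}A_1^{1/2})$. For $r=\ell_2$ all these terms are $\prec R^{1/4}r$. ∎

Let $\delta\ge r^{-2}+k(x)/r$. Choose an orthonormal basis $(\xi_\alpha)$ adapted to the spectral subspaces $m\delta\le h_Q<(m+1)\delta$, $m\in\mathbb Z$. For $\alpha$ in the $m$-th subspace put
$$
E_\alpha=E_m=(m+\tfrac12)\delta,\qquad f_\alpha=\chi_{x,r}\xi_\alpha,\qquad s_\alpha=\|(h_Q-E_\alpha)f_\alpha\|+\|\nabla f_\alpha\|.
$$
Let $t_m$ be the sum of $\|\xi_\alpha\|_{L^2(B)}^2$ over this subspace. The sum of $\|f_\alpha\|^2$ is then at most $Ct_m$. Lemma 3 and Caccioppoli's inequality give
$$
\begin{gathered}
t_m\prec\delta r^2,\qquad\sum_{m<0}t_m\prec(\sup_B|Q|+\delta)r^2,\\
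\sum_{E_\alpha=E_m}s_\alpha^2\le C\Big(\delta^2+\frac{\sup_B|Q|+|E_m|}{r^2}\Big)t_m.
\end{gathered}\tag{S5}
$$

Define the *surplus* of the cell by $S=n_r(x)-[Q_+]_r(x)$. With $a,a^*$ the fermionic operators, put
$$
\mathcal N_+=\sum_{E_\alpha>0}a^*(f_\alpha)a(f_\alpha),\qquad\mathcal N_-=\sum_{E_\alpha<0}a(f_\alpha)a^*(f_\alpha).
$$
We have $\sum_\alpha a^*(f_\alpha)a(f_\alpha)=\sum_j\chi_{x,r}(X_j)^2$. The Pauli principle and Lemma 3 therefore give the operator inequalities
$$
\mathcal N_\pm\ge\frac{qr^2}{2\pi}\big(\pm S-O_\prec(\delta)\big). \tag{S6}
$$
Finally, $\chi_{x,r}|h_Q|\chi_{x,r}\le N^C(1-\Delta)$. In a state of polynomial kinetic energy we may thus discard the terms of $\mathcal N_+$ with $E_\alpha>N^{C'}$, for large $C'$. We do so below.

## III. Adding and removing a particle

Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Put $W_r(y)=g\,\zeta(|y|/r)/|y|$. Let $H'$ be the Hamiltonian (2) with the bounded interaction $W_{r_0}$, where $r_0=N^{-C_0}$ and $C_0$ is a large constant.

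Since $|y|^{-3/2}\le C(1-\Delta)$ in the plane,
$$
H'\le H\le H'+Cr_0^{1/2}N(H'+N).
$$
Let $E'_N\le CN^3$ be the $N$-particle ground state energy of $H'$, and put $\mathcal H=H'-E'_N$. Then $\mathcal H\ge0$ on $N$ particles, and
$$
\langle\Psi,\mathcal H\Psi\rangle\le Cr_0^{1/2}N^4. \tag{S7}
$$

Conditioning on an event of polynomial probability costs little energy.

**Lemma 4.** *Let $A_1,\dots,A_p$ be symmetric functions of the positions, with $p$ bounded and $|\nabla A_i|\le N^C$. Suppose that $|\nabla A_i|^2\mathbf 1_{0\le A_i\le1}\prec\eta$, where $\eta\ge1$. Suppose also that $\{\max A_i\le0\}$ has probability at least $N^{-C}$. Then there is a normalized fermionic state $\Xi$, supported in $\{\max A_i\le1\}$, with $|\Xi|\le N^C|\Psi|$ and $\langle\Xi,\mathcal H\Xi\rangle\prec\eta$.*

*Proof.* Divide $[0,1]$ into $C'\log N$ equal intervals. Across one of them, the probability of $\{\max A_i\le t\}$ at most doubles. Let $J$ be a function of $\max A_i$ which falls linearly from $1$ to $0$ across that interval, and take $\Xi=J\Psi/\|J\Psi\|$. By the IMS localization formula, its energy exceeds that of $\Psi$ by $\|\Psi\nabla J\|^2/(2\|J\Psi\|^2)\prec\eta$. ∎

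Taking $A_1=N^2-\max|X_j|$ shows that w.o.p. all particles lie in $B(0,N^2)$.

We now state the hypothesis to be iterated. Let $\ell\in\{\ell_1,\ell_2\}$ and $v=v_\ell$. Let $\Lambda=\Lambda_0+\Lambda_1k$, where $\Lambda_0\ge0$ and $\Lambda_1\ge1$ do not depend on $x$, and put $r_\Lambda=\max(r_0,1/\Lambda(x))$.

**Hypothesis $\mathrm H(\Lambda,\ell)$.** For all $x$:

1. $|\int\phi\,d\sigma|\prec\Lambda(x)\,r$ for bumps $\phi$ around $x$ at the scales $r_\Lambda\le r\le\ell$;
2. $|v(y)-v(x)|\prec\Lambda(x)$ for $|y-x|\le\ell$.

It implies, for $|y-x|\le C\ell$ and with $\Lambda=\Lambda(x)$,
$$
\begin{gathered}
|W_{r_\Lambda}*\sigma(y)-v(x)|\prec\Lambda,\qquad\sum_{|X_j-y|\le C\ell}(r_\Lambda+|y-X_j|)^{-2}\prec\Lambda^2,\\
\sum_j|\nabla_{X_j}v(x)|^2\prec\Lambda^2\ell^{-2}.
\end{gathered}\tag{S8}
$$
For the first bound, consider the kernel $W_{r_\Lambda}-g[|\cdot|^{-1}]_\ell$. It is a sum over dyadic $r\in[r_\Lambda,\ell]$ of $r^{-1}$ times a bump, plus a smooth tail of size $\ell^2|z|^{-3}$. Cut the tail into bumps at scale $\ell$, and use $\Lambda(x+z)\le C\Lambda(x)(1+|z|)^{1/4}$. The other two bounds hold because a disk of radius $r\in[r_\Lambda,\ell]$ contains $O_\prec(k^2r^2+\Lambda r)$ particles.

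These bounds survive the addition or removal of a bounded number of particles. Call a vector *regular* if it is obtained from $\Psi$, or from a state of Lemma 4, by a bounded number of operators $a(f),a^*(f)$ with $\|f\|\le1$. Up to a negligible remainder, a regular vector is supported where (S8) holds.

**Lemma 5.** *Assume $\mathrm H(\Lambda,\ell)$, and let $f\in H^2$ be supported in $B(x,C\ell)$. Then*
$$
[H',a^*(f)]=a^*(hf)+a^*(f)\,(\mu+v(x))+O^*,
$$
*where $\|O\Xi\|+\|O^*\Xi\|\prec\Lambda(x)\|f\|+\|\nabla f\|$ for every regular $\Xi$.*

*Proof.* We suppress spin sums. The identity holds with $O=\int\bar f(y)Y_ya_y\,dy$, where
$$
Y_y=\sum_jW_{r_0}(y-X_j)-\mathcal Vu_+(y)-v(x).
$$
The norm of $O$ is at most $N^C\|f\|$, so negligible remainders can be ignored. Let $d_{yz}$ be the change in $Y_y$ when a particle is added at $z$. The anticommutation relations give
$$
O^*O+OO^*=\int|f|^2Y_y^2-\iint\bar f(y)f(z)\,a_z^*\big(d_{zy}Y_y+d_{yz}Y_z+d_{yz}d_{zy}\big)a_y. \tag{S9}
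$$
Split $Y=Y^>+Y^<$, where $Y_y^<=\sum_jW^<(y-X_j)$ and $W^<=W_{r_0}-W_{r_\Lambda}\ge0$. We apply (S9) to each part.

By (S8) and (S2), $|Y^>|\prec\Lambda$. Its increments satisfy $|d_{yz}|\le C(r_\Lambda+|y-z|)^{-1}\le C\Lambda$. The first term of (S9) is therefore $\prec\Lambda^2\|f\|^2$. In the double integral, we integrate first over the variable not carried by $Y$ and use $\|a(\cdot)\|=\|\cdot\|$. Each term is then
$$
\prec\Lambda\int|f(y)|\,\Big\|\frac{f}{r_\Lambda+|\cdot-y|}\Big\|\,\|a_y\Xi\|\,dy\prec\Lambda^2\|f\|^2,
$$
by Cauchy–Schwarz and the second bound in (S8).

The part $Y^<$ vanishes unless $r_\Lambda=1/\Lambda$. In that case every disk of radius $2r_\Lambda$ near $x$ contains $O_\prec(1)$ particles, and $d_{yz}=W^<(y-z)$ vanishes for $|y-z|>r_\Lambda$. We use
$$
2|f(y)f(z)|\,d_{zy}\,|\langle Y_y^<a_z\Xi,a_y\Xi\rangle|\le|f(y)|^2\|Y_y^<a_z\Xi\|^2+|f(z)|^2d_{zy}^2\|a_y\Xi\|^2,
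$$
and the same inequality for the other terms. The expectation of (S9) is then $\prec$ that of $\sum_j\int|f|^2W^<(\cdot-X_j)^2$.

We have $W^<(y)\le C\min(|y|^{-1},N^{C_0})$. By the Hölder and Sobolev inequalities, the $j$-th integral is $\prec\int_{B(X_j,r_\Lambda)}(\Lambda^2|f|^2+|\nabla f|^2)$. These disks overlap $O_\prec(1)$ times, which finishes the proof. ∎

## IV. Equilibrium between two cells

Define the *level* of a cell by $L=Q(x)-u(x)+v(x)$. When its surplus vanishes, $\mu+L$ is its local chemical potential. Primes refer to a second cell.

**Lemma 6.** *Assume $\mathrm H(\Lambda,\ell)$ and fix $\varepsilon>0$. Take two cells with $r,r'\le\ell$, and let*
$$
K^2=k(x)^2+k(x')^2+\sup_B|Q|+\sup_{B'}|Q'|,
$$
$$
\delta\ge\Lambda(x)+\Lambda(x')+r^{-2}+r'^{-2}+K/r'+\operatorname{osc}_{B'}(u-Q').
$$

*(a) Suppose that the cells are disjoint and that $\delta\ge K/r+\operatorname{osc}_B(u-Q)$. Then the following event has negligible probability:*
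$$
|L-L'|\le\delta,\qquad S\ge N^\varepsilon\delta,\qquad S'\le-N^\varepsilon\delta .
$$

*(b) Suppose that $Q=0$. Then the following event has negligible probability:*
$$
B(x,r)\text{ is occupied},\qquad v(x)-\sup_{B(x,3r)}u\ge L'+N^\varepsilon\delta,\qquad S'\le-N^\varepsilon\delta .
$$

*The same holds if the surpluses are defined with other normalized bumps.*

*Proof.* Suppose that one of the events has probability at least $N^{-C}$. In case (b) we also restrict $L'$ to an interval of length $\delta$ around some number $L_0$, at polynomial cost.

Apply Lemma 4. We relax the bounds involving $N^\varepsilon\delta$ by a factor two, the level intervals by $\delta$, and the radius $r$ in (b) to $2r$. The gradients are controlled by (S8) and by $\sum_j|\nabla_{X_j}n_r|^2\le Cr^{-4}n_r$. We obtain a state $\Xi$ supported in the relaxed event, with
$$
\langle\Xi,\mathcal H\Xi\rangle\prec\eta:=r^{-2}+r'^{-2}.
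$$

*A variational inequality.* Let $b$ be a partial isometry such that $\Pi=b^*b$ preserves the particle number. Suppose that
$$
[H',b]=\lambda b+Z,\qquad\langle b\Xi,\mathcal Hb\Xi\rangle\ge(\lambda+\omega)\|b\Xi\|^2,\qquad\omega>0 .
$$
Then $[H',\Pi]=b^*Z-Z^*b$. The vector $(1-\Pi)\Xi$ has nonnegative $\mathcal H$-energy, so
$$
\langle\Pi\Xi,\mathcal H\Pi\Xi\rangle\le\langle\Xi,\mathcal H\Xi\rangle+2\|b\Xi\|\,\|[H',\Pi]\Xi\|.
$$
Moreover
$$
\langle b\Xi,\mathcal Hb\Xi\rangle=\langle\Pi\Xi,\mathcal H\Pi\Xi\rangle+\lambda\|b\Xi\|^2+\langle b\Xi,Z\Pi\Xi\rangle .
$$
Combining these gives
$$
\|b\Xi\|^2\prec\frac\eta\omega+\frac{\|Z\Xi\|^2+\|Z\Pi\Xi\|^2+\|Z^*b\Xi\|^2}{\omega^2}. \tag{S10}
$$

*Case (a).* Take modes $f_\alpha$ and $f'_\beta$ of the two cells with $E_\alpha>0>E_\beta$. Let $b$ be $a^*(f'_\beta)a(f_\alpha)$ divided by $\|f_\alpha\|\|f'_\beta\|$, and let $\omega=-\lambda=E_\alpha-E_\beta$. The required energy bound is just $\mathcal H\ge0$.

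On $B$ we have $h=h_Q+Q(x)-u(x)+O(\delta)$, and likewise on $B'$. The levels differ by $O(\delta)$. By Lemma 5, the norms in (S10) are
$$
\prec\delta+s_\alpha/\|f_\alpha\|+s'_\beta/\|f'_\beta\| .
$$
Summing with (S5), and writing $\omega=E_m-E_{m'}$, we get
$$
\langle\Xi,\mathcal N_+\mathcal N'_-\Xi\rangle\prec\sum_{m\ge0>m'}t_mt'_{m'}\Big(\frac\eta\omega+\frac{\delta^2}{\omega^2}\Big)\prec r^2r'^2\big(\eta(K^2+\delta)+\delta^2\big)\prec\delta^2r^2r'^2 .
$$
Even operators of disjoint cells commute. By (S6), the left side is therefore at least $cN^{2\varepsilon}\delta^2r^2r'^2$. This is a contradiction.

*Case (b).* Take $b=a^*(f'_\beta)/\|f'_\beta\|$ with $E_\beta<0$, and $\lambda=\mu+L_0+E_\beta$. The vector $b\Xi$ has $N+1$ particles, one of which lies in $B(x,2r)$.

Use the IMS formula with the partition $\sum_jJ_j^2=1$, where $J_j\propto e^{-t|X_j-x|}$ and $t=(\log N)^2/r$. The error is at most $t^2\prec\delta$. In the $j$-th piece, the other $N$ particles have energy at least $E'_N$. Up to a negligible part, particle $j$ lies in $B(x,3r)$. By (S8) and $W^<\ge0$, its potential energy there is at least
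$$
\mu-u(X_j)+v(x)-O_\prec(\delta).
$$
Hence $\langle b\Xi,\mathcal Hb\Xi\rangle\ge(\mu+L_0)\|b\Xi\|^2$ up to a negligible error, and (S10) holds with $\omega=|E_\beta|$. Summing gives
$$
\langle\Xi,\mathcal N'_-\Xi\rangle\prec\sum_{m<0}t'_m\Big(\frac\eta{|E_m|}+\frac{\delta^2}{E_m^2}\Big)\prec\delta r'^2,
$$
which contradicts (S6). ∎

The lemma holds simultaneously for all admissible parameters. We may therefore choose $Q$, $Q'$ and $\delta$ after seeing the configuration.

## V. Derivation of the local law in Eq. (6)

### First pass

Let $\ell=\ell_1$ and $n=n_\ell$. We prove
$$
\mathrm H(\Lambda_0+k,\ell)\ \Longrightarrow\ \mathrm H(\ell\Lambda_0+k,\ell). \tag{S11}
$$
The hypothesis is trivial for $\Lambda_0=N/r_0$, so a bounded number of steps gives $\mathrm H(k,\ell_1)$.

Put $\delta_0=\Lambda_0+k/\ell$ and $\delta_1=\delta_0+\ell u_-$. By (S3), the oscillation of $u$ on $B(x,C\ell)$ is $\prec\delta_1(x)$. The hypothesis gives $n\prec k^2+(\Lambda_0+k)/\ell$. Since $\ell^{-3}\le k/\ell$, it follows that $\sqrt n/\ell\prec\delta_0$. In this pass all the functions $Q$ are constant.

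*Neighbouring cells.* For $r\le\ell$ and $5\ell\le|x-y|\le20\ell$,
$$
|n_r(x)-n(y)|\prec\delta_1(x)+r^{-2}+r^{-1}\big(k(x)+\sqrt{n(y)}\big). \tag{S12}
$$
Otherwise we contradict Lemma 6(a), with $Q=Q'=\frac12(n_r(x)+n(y))$ and $\delta=\frac12N^{-\varepsilon}|n_r(x)-n(y)|$ for a small $\varepsilon$.

*Distant cells.* Let $m=n+v-u$. Whenever $n(x)>0$,
$$
\omega:=m(x)-m(y)\prec\delta_1(x)+\delta_1(y). \tag{S13}
$$
For $|x-y|\le5\ell$, apply (S12) with a third point. For other pairs, suppose that (S13) fails, and take $\delta=N^{-\varepsilon}\omega/8$.

- If $n(x)\ge\omega/2$, Lemma 6(a) is contradicted with $Q=n(x)-\omega/2$ and $Q'=n(y)+\omega/2$.
- If $n(x)<\omega/2$, Lemma 6(b) is contradicted with $Q'=n(y)+\omega/4$.

Now fix a small $\varepsilon$, and put $\delta'=N^\varepsilon\delta_0$. Define the random number $\nu$ and the function $\varphi$ by
$$
\nu=\min_{|y|\le R+1}\big(m(y)+\delta'(y)\big),\qquad\varphi=\nu-v .
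$$
By (S13), w.o.p.
$$
n\ge u+\varphi-\delta'\ \text{ on }B_{R+1},\qquad n\le\big(u_+-\tfrac12u_-+\varphi+\delta'\big)_+\ \text{ on }\mathbb R^2. \tag{S14}
$$
We also have $|[u_+]_\ell-u_+|\le\delta'$.

*Maximum principle.* Take $\Theta$ from Lemma 1 with $s=\frac14$, and let $\theta=N^{2\varepsilon}R^{1/4}/\ell$. The measure $\sigma$ has total mass zero, so $v=O(|x|^{-2})$ at infinity. Hence $v-\theta\Theta$ attains its maximum at a finite point $x^*$. By (S1), at that point
$$
\kappa(n-[u_+]_\ell)\ge\theta|\nabla|\Theta .
$$
This forces $n(x^*)>0$: either $|\nabla|\Theta(x^*)>0$, or $|x^*|<R-2$ and $u(x^*)\gg\theta$. Then (S14) gives $\varphi(x^*)\ge-2\delta'(x^*)-C\theta$. Therefore, for every $x$,
$$
\varphi(x)\ge\varphi(x^*)+\theta\Theta(x^*)-\theta\Theta(x)\ge-2N^\varepsilon\Lambda_0-C\theta\Theta(x).
$$

At a minimum of $v+\theta\Theta$ we find in the same way that $[u_+]_\ell>0$ and $n\le[u_+]_\ell+C\theta$. That point lies in $B_{R+\ell}$, and (S14) gives $\varphi\le C(\delta'+\theta)$ there. This yields the matching upper bound. We conclude that
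$$
|\varphi|+|n-[u_+]_\ell|\prec\delta_0. \tag{S15}
$$
By (S14), for every $\varepsilon>0$ there is w.o.p. no particle where $u_-\ge N^\varepsilon\delta_0$.

*Closing the step.* By (S1) and (S15), $|(1+|\nabla|)\varphi|\prec\delta_0$. This function has a polynomial Lipschitz constant. The kernel of $\nabla(1+|\nabla|)^{-1}$ is odd and of size $|z|^{-2}(1+|z|)^{-2}$. Hence $|\nabla v|\prec\delta_0$. This is part 2 of the new hypothesis, because $\ell\delta_0=\ell\Lambda_0+k$.

Where particles can occur we have $\delta_1\prec\delta_0$. For $1/(\ell\delta_0)\le r\le\ell$, Eqs. (S12) and (S15) then give
$$
r^2|n_r-[u_+]_r|\prec r^2\delta_0+1+r(k+\sqrt{\delta_0})\prec r\ell\delta_0 .
$$
The same argument applies to the square of any bump, and every bump is a difference of two such squares. This is part 1, so (S11) is proved.

For $r\le\ell_1$, the first bound in (6) is part 1 of $\mathrm H(k,\ell_1)$. For larger $r$ it follows by a partition of unity. We have also shown that $|v_{\ell_1}-\nu|\prec k/\ell_1$. By (S2), there is w.o.p. no particle outside $B_{R+1/2}$.

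### Second pass

At the edge, the error $k/\ell_1\asymp R^{3/8}$ still exceeds $w_N^{-2}$. We now take $\ell=\ell_2$, $n=n_\ell$ and $v=v_\ell$, and use the polynomials $P_x$.

The first pass gives part 1 of $\mathrm H(\Lambda,\ell_2)$ with
$$
\Lambda=k\ell_2/\ell_1\le k/\ell_2 .
$$
The decomposition used for (S8) then gives $|v-v_{\ell_1}|\prec\Lambda$. Part 2 follows from $|\nabla v_{\ell_1}|\prec k/\ell_1$.

For $|x|\le R-1$ put $e=n-[u]_\ell$ and $m=e+v$. Take two such points at distance at least one, whose values of $k$ differ by a factor at most two. Let $\omega=m(x)-m(x')\ge0$. By the first pass, $|e|$ and $\omega$ are $\prec k/\ell_1$, which is much smaller than $u$. So the functions
$$
Q=P_x+e(x)-\omega/2,\qquad Q'=P_{x'}+e(x')+\omega/2
$$
are positive on their cells. Up to errors $O_\prec(k/\ell)$, the levels agree and the surpluses are $\pm\omega/2$. Lemma 6(a) gives $\omega\prec k/\ell$.

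Fix a point $x'$ with $|x'|=R-3$, and redefine $\nu=m(x')$ and $\varphi=\nu-v$. A chain of $O(\log R)$ such comparisons gives $|m-\nu|\prec k/\ell$ on $B_{R-1}$.

For a point $x$ with $D\le1$, we compare directly with $x'$. Take $\delta=N^\varepsilon(k/\ell)(\ell+D)^{-1/2}$, which is much smaller than $u(x')$, and
$$
Q=P_x+\varphi(x)\pm2N^\varepsilon\delta,\qquad Q'=P_{x'}+e(x')\pm2N^\varepsilon\delta .
$$
The cell at $x'$ then has a surplus close to $\mp2N^\varepsilon\delta$. Lemma 6(a) bounds the surplus at $x$ from above for one sign and from below for the other. Altogether, for $|x|\le R+1$,
$$
n(x)=\big[(u+\varphi(x))_+\big]_\ell(x)+O_\prec\Big(\frac k\ell\big(1+(\ell+D)^{-1/2}\big)\Big). \tag{S16}
$$

Let $\vartheta$ be smooth and supported in $\{D\le2\}$, with $0\le\vartheta\le C(\ell+D)^{-1/2}$ and $\vartheta\ge(\ell+D)^{-1/2}$ for $D\le1$. Then $\mathcal V\vartheta\le C\log R$, and $\mathcal V\vartheta=O(R/|x|)$ at infinity. So $\Theta'=\Theta+\mathcal V\vartheta$ still approaches its limit from below, at the rate $1/|x|$.

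Let $\theta=N^{2\varepsilon}R^{1/4}/\ell$, and consider a point where $v-\theta\Theta'$ is maximal.

- It cannot lie outside $B_{R+1}$, where $|\nabla|v=0$.
- If $D\le1$ there, (S1) and (S16) force $\varphi>0$.
- If it lies in $B_{R-1}$, they give $\varphi\ge-C\theta-N^\varepsilon k/\ell$.

As before, it follows that $\varphi\ge-C\theta\Theta'$ everywhere. The upper bound is symmetric. Thus
$$
|v_{\ell_2}-\nu|\prec k/\ell_2\ \text{ on }\mathbb R^2,\qquad|n_{\ell_2}-[u]_{\ell_2}|\prec k/\ell_2\ \text{ on }B_{R-1}. \tag{S17}
$$
This proves Theorem 2. ∎

## VI. Derivation of the edge and bulk kernels

Keep $\ell=\ell_2$. Let $x_0$ be as in Theorem 1(a) or (c), and put $\delta=k(x_0)/\ell$. Choose $x'$ with $|x'|\le R-1$ and $1\le|x'-x_0|\le2$. The cell at $x'$ serves as a reservoir, so that we never change the particle number.

**Lemma 7.** *Let $N^\varepsilon\delta\le E\le N^{30}$. Let $(f_t)_{t\ge0}$ be a smooth family supported in $B(x_0,\ell)$, with*
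$$
\|f_t\|\le e^{-Et},\qquad\|\nabla f_t\|\le\ell^{-1}\sqrt E\,e^{-Et},\qquad\|(\partial_t+h)f_t\|\le\gamma Ee^{-Et}.
$$
*Then*
$$
\|a(f_0)\Psi\|\le C\gamma+O_\prec\Big(\frac\delta E+\frac1{\ell\sqrt E}\Big).
$$
*If $E\le u(x')$, the same holds with $\partial_t-h$ and $a^*(f_0)$.*

*Proof.* Take the modes $f'_\beta$ of the cell at $x'$ with $Q'=P_{x'}+E/2$. By (S17) and (S6), up to a negligible error,
$$
cE\ell^2\|a(f_0)\Psi\|^2\le\sum_{E_\beta<0}\|a^*(f'_\beta)a(f_0)\Psi\|^2. \tag{S18}
$$
Put $b_t=e^{t(E_\beta+E/2)}a^*(f'_\beta)a(f_t)$. Integrating the derivative of $e^{-t\mathcal H}b_t\Psi$ gives
$$
b_0\Psi=\int_0^\infty e^{-t\mathcal H}\big([H',b_t]-\dot b_t+b_t\mathcal H\big)\Psi\,dt .
$$

The form $1+\mathcal H$ is comparable to that of the noninteracting oscillator, up to a power of $N$ independent of $C_0$. By (S7), the term with $b_t\mathcal H\Psi$ therefore contributes at most $N^Cr_0^{1/2}$ to (S18). It can be ignored when $C_0$ is large.

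For the other terms we use $\mathcal H\ge0$, Lemma 5, and the bound $|v(x_0)-v(x')|\prec\delta$ from (S17). They give
$$
\|b_0\Psi\|\le\frac{\gamma E\|f'_\beta\|+O_\prec\big((\delta+\sqrt E/\ell)\|f'_\beta\|+s'_\beta\big)}{E/2+|E_\beta|}.
$$
By Lemma 3, the modes in an energy interval of length $E$ satisfy $\sum\|f'_\beta\|^2\le CE\ell^2$. With (S5), the right side of (S18) is at most
$$
C\gamma^2E\ell^2+O_\prec(\delta^2\ell^2/E+1).
$$
This proves the first claim. For the second, use $Q'=P_{x'}-E/2$, the operator $\mathcal N'_+$, and $b_t=e^{t(E/2-E_\beta)}a(f'_\beta)a^*(f_t)$. ∎

We now prove Theorem 1(a). Write $w=w_N$ and $A=-\Delta+z_1$, and identify functions of $z$ with functions of $x$ by unitary scaling. By (S3),
$$
2w^2h=A+O_\prec\big(w(1+|z|^2)\big)\qquad\text{on }B(x_0,\ell).
$$
Both $\delta w^2\asymp R^{-1/120}$ and $w/\ell$ are negative powers of $N$.

*Occupation of the modes.* With $p=-i\nabla$, the unitary $U=\exp i(p_1^3/3+p_1p_2^2)$ preserves the Schwartz space and satisfies $A=Uz_1U^*$. Let $f=U\phi$ with $\phi\in C_c^\infty(\{z_1>0\})$. Apply Lemma 7 to a fixed multiple of $e^{-tA/(2w^2)}f$, cut off to $B(x_0,\ell)$. We can take $E=cw^{-2}$ and $\gamma\prec w$, so $a(f)\Psi\to0$. In the same way, $a^*(f)\Psi\to0$ if $\phi$ is supported in $\{z_1<0\}$.

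Let $\mathcal K=\mathbf 1(A<0)\otimes\mathbf 1_q$. By density,
$$
a((1-\mathcal K)f)\Psi\to0,\qquad a^*(\mathcal Kf)\Psi\to0\qquad\text{for all }f\in L^2 .
$$
In any product of creation and annihilation operators, anticommute these two kinds of operator to the right. It follows that the expectation of the product converges to the value given by Wick's rule with kernel $\mathcal K$.

*No loss at high momentum.* Fix a bounded set $\Omega$. For $z\in\Omega$ and dyadic $P\ge1$, let $\phi_{P,z}$ be the Littlewood–Paley piece of $\delta_z$ at momentum $P$. Its norm is of order $P$. Apply Lemma 7 to $cP^{-1}e^{t\Delta/(2w^2)}\phi_{P,z}$, cut off as above. Now $E=cP^2w^{-2}$ and $\gamma\le C_\Omega P^{-2}$, so for $P\le N^{10}$
$$
\|a(\phi_{P,z})\Psi\|\le C_\Omega/P+O_\prec(\delta w^2+w/\ell).
$$
Momenta above $N^{10}$ carry $o(1)$ particles, since the kinetic energy is $O(N^3)$. Summing over dyadic $P>P_0$ gives
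$$
\limsup_{N\to\infty}\int_\Omega\|a_z\Psi-a(\phi_{\le P_0,z})\Psi\|^2dz\le C_\Omega P_0^{-2}.
$$

*Convergence of the process.* The one-body density matrix restricted to $\Omega$ converges weakly to $\mathbf 1_\Omega\mathcal K\mathbf 1_\Omega$. The last bound shows that its trace also converges. It therefore converges in trace norm, which gives the $L^1$ convergence of the density.

Consequently, outside a suitable finite-dimensional space of modes in $L^2(\Omega;\mathbb C^q)$, the mean number of particles is uniformly small. On that space the state converges by Wick's rule. So the reduced state in $\Omega$ converges in trace norm to the quasi-free state with kernel $\mathbf 1_\Omega\mathcal K\mathbf 1_\Omega$. Measuring positions and spins proves (a).

*Outermost particle.* We already know that w.o.p. no particle lies outside $B_{R+1/2}$. Let $R+N^{2\varepsilon}w\le|x|\le R+1$. By (S3) and monotonicity, $u\le-cN^{2\varepsilon}w^{-2}$ on $B(x,3w)$. Apply Lemma 6(b) with $r=w$, $r'=\ell$, $\delta=2w^{-2}$ and $Q'=P_{x'}+2N^\varepsilon\delta$. By (S17), the conditions on the level and on the surplus hold w.o.p. So $B(x,w)$ is empty w.o.p., and a union bound proves (b).

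*Bulk kernel.* For $|x_0|\le R-1$ take $w=(2u(x_0))^{-1/2}$ and $A=-\Delta-1$. By (S2), $w\le C/k(x_0)$. Hence $\delta w^2$, $w/\ell$ and $w^3|\nabla u|$ are again bounded by negative powers of $N$. Repeat the proof of (a), starting from functions whose Fourier transforms are smooth and compactly supported away from the unit circle. This proves (c). ∎
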